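# Computing Precision and Recall via an Optimal Number of Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall for distributions (PRD) separate the quality of a generative model's samples from its coverage of the data. The main theorem of Sajjadi et al. describes the PRD set of two finite distributions by one formula for each of a continuum of slopes. Their algorithm evaluates this formula on a fixed grid, with no error bound. We prove a finite version of the theorem with an optimal number of slopes, for any number $m$ of distributions on any measurable space. To recover the whole set within Hausdorff distance $\varepsilon$, $\Theta(\varepsilon^{-(1-1/m)})$ adaptively chosen slopes are necessary and sufficient, whereas the best fixed grid needs $\Theta(\varepsilon^{-(m-1)})$. Our algorithm is deterministic and uses $m+2$ rounds. We also find the exact exponent for two rounds, the exponent for every number of rounds up to an absolute factor, and the order of the number of bits needed to store a PRD set.

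## 1 Introduction

A generative model can fail by producing unrealistic samples or by missing part of the data. Sajjadi et al. [14] tell these failures apart by asking how much weight a common mixture component can have in the model $Q$ and in the reference $P$. The attainable pairs of weights form the PRD set. Their main theorem [14, Theorem 2] states that on a finite state space this set is the union, over all slopes $\lambda>0$, of the segments from the origin to
$$\alpha(\lambda)=\sum_\omega\min\big(\lambda P(\omega),Q(\omega)\big),\qquad \beta(\lambda)=\alpha(\lambda)/\lambda .$$

However, an algorithm can only visit finitely many slopes, and the theorem does not say which ones or how many. The question becomes more pressing when several models are compared with a reference at once. For $m$ distributions the slopes have $m-1$ degrees of freedom, so a grid of mesh $\varepsilon$ has about $\varepsilon^{-(m-1)}$ points.

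We show that almost all of these points are unnecessary. For every fixed $m$, fewer than $1/\varepsilon$ well-chosen slopes determine the whole set to accuracy $\varepsilon$ once $\varepsilon$ is small. We assume nothing about smoothness, supports or likelihood ratios.

**Our contributions:** **(1)** We replace the continuum of slopes by $O(\varepsilon^{-(1-1/m)})$ slopes, found in $m+2$ rounds, and prove that this number is optimal. **(2)** We show that every fixed grid needs $\Omega(\varepsilon^{-(m-1)})$ slopes, so the gain is quadratic already for two distributions. **(3)** We determine the exponent for two rounds exactly, and show that for $R$ rounds it is within an absolute factor of $1+(m-1)^{1/R}/R$. **(4)** We determine the order of the metric entropy of PRD sets.

## 2 Background and Related Work

Simon et al. [16] extended the theorem of [14] to two distributions on an arbitrary space and expressed $\alpha(\lambda)$ as an optimal weighted classification error. Their algorithm also takes a prescribed list of slopes. PRD curves have been related to divergence frontiers [6] and to other trade-off curves [17]. Errors due to sampling and to quantizing the state space are studied in [7, 18]. For several distributions, the largest weight that a component can have in all of them is the Doeblin coefficient [8]. To our knowledge, the number of slopes needed to recover a PRD set has not been determined before, even for two distributions.

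The closest algorithmic result is the sandwich method, which approximates a convex function on an interval with $O(\varepsilon^{-1/2})$ adaptive evaluations of values and tangents [13]; see [11] on the role of adaptivity. Since $\alpha$ is concave, this anticipates our exponent for $m=2$ on a bounded range of slopes. It does not control the PRD set near the axes. For $m\ge3$, convexity alone does not explain our rate, because convex bodies in $\mathbb R^m$ have metric entropy of order $\varepsilon^{-(m-1)/2}$ [3].

Several of our tools are borrowed. The homogeneous measure in Lemma 1 is a form of the exponent measure of extreme value theory [2, 10]. Dyadic decompositions of orthants are standard in discrepancy theory, and chaining over scales underlies the optimal approximation of zonoids [9, 15]. Our searches adapt the dyadic search for heavy hitters [5], candidate generation from heavy projections [1], and conditioning on a few informative coordinates [12]. The lower bounds combine the classical method of hidden bump functions with the sparsity of vertices of a polytope.

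## 3 Precision and Recall from Finitely Many Slopes

### 3.1 Derivation

Let $\mathbf P=(P_1,\dots,P_m)$, $m\ge2$, be probability distributions on a measurable space, for instance several models and a reference. We ask which weights one common component can have in all of them.

Pairwise curves do not answer this question. Compare the uniform distributions on $\{1,2\},\{2,3\},\{1,3\}$ with those on $\{0,1\},\{0,2\},\{0,3\}$. All pairs within either triple have the same PRD set. The first triple has no common component, while the second has one of weight $1/2$.

Let $p_i$ be the density of $P_i$ with respect to $\bar P=\sum_iP_i$, and let $S$ be the set where all $p_i$ are positive. A component with weight $a_i$ in each $P_i$ has density at most $\min_ip_i/a_i$. This leads us to define, for a *slope* $\lambda\in[0,\infty)^m\setminus\{0\}$,
$$\Phi(\lambda)=\int_S\ \min_{i:\,\lambda_i>0}\frac{p_i}{\lambda_i}\,d\bar P. \tag{1}$$
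The function $\Phi$ is nonincreasing in each coordinate, and $\Phi(c\lambda)=\Phi(\lambda)/c$. Moreover $\Phi(\lambda)\le1/\|\lambda\|$, where $\|\cdot\|$ is the maximum norm. By monotone convergence, $\Phi(\lambda)$ is the limit of the values obtained by replacing the zero coordinates of $\lambda$ with $1/n$.

### 3.2 Formal definition

**Definition 1.** The set $\operatorname{PRD}(\mathbf P)$ consists of the origin and all $a\in(0,1]^m$ for which there are distributions $\mu,\nu_1,\dots,\nu_m$ with $P_i=a_i\mu+(1-a_i)\nu_i$ for every $i$.

For $\mathbf P=(Q,P)$ this is the set of [14]. In that case $\Phi(\lambda,1)=\beta(\lambda)$, while $\Phi(1,0)$ and $\Phi(0,1)$ are the extreme values of precision and recall.

**Theorem 1.** *A vector $a\in(0,\infty)^m$ lies in $\operatorname{PRD}(\mathbf P)$ if and only if $\Phi(a)\ge1$. Hence*
$$\operatorname{PRD}(\mathbf P)=\{\theta\,\Phi(\lambda)\lambda\mid\lambda\in(0,\infty)^m,\ \theta\in[0,1]\}.$$

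For $m=2$ this is the result of [14, 16], and their argument extends directly (Section A.1). Our subject is how many values of $\Phi$ are needed.

**Definition 2.** An *$R$-round algorithm* is a deterministic procedure that accesses $\mathbf P$ only through $\Phi$. In each of $R$ rounds it evaluates $\Phi$ on a finite list of slopes, which may depend on earlier answers. It has *accuracy* $\varepsilon$ if, for every $\mathbf P$, it returns a set within Hausdorff distance $\varepsilon$ of $\operatorname{PRD}(\mathbf P)$ in the maximum norm. We write $N_R(\varepsilon)$ for the least worst-case number of evaluations of such an algorithm, where $R=\infty$ means no limit on rounds.

We also write $B(\varepsilon)$ for the binary logarithm of the size of the smallest family of sets that approximates every PRD set of $m$ distributions within $\varepsilon$.

### 3.3 Algorithm

Throughout, $d=m-1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $m$, except that constants in bounds for a general number of rounds, as in (iv) below, may also depend on $R$. We write $\operatorname{polylog}$ for a power of $\log(1/\varepsilon)$ whose exponent depends only on $m$.

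**Theorem 2.** *Let $m\ge2$ and $\chi_m=\min\{j+m/j\mid j=1,\dots,d\}$. As $\varepsilon\to0$:*

- *(i) $N_R(\varepsilon)\asymp\varepsilon^{-(1-1/m)}$ for $m+2\le R\le\infty$.* (optimal rate)
- *(ii) $N_1(\varepsilon)\asymp\varepsilon^{-d}$.* (fixed grids)
- *(iii) $\varepsilon^{-d/(\chi_m-1)}\lesssim N_2(\varepsilon)\lesssim\varepsilon^{-d/(\chi_m-1)}\operatorname{polylog}$.* (two rounds)
- *(iv) $\varepsilon^{-\lfloor d^{1/R}\rfloor/R}\lesssim N_R(\varepsilon)\lesssim\varepsilon^{-3-2d^{1/R}/R}$ for every finite $R\ge1$.* (trade-off)
- *(v) $B(\varepsilon)\asymp\varepsilon^{-(1-1/m)}$.* (storage)

*Each upper bound is attained by a set*
$$\widehat{\operatorname{PRD}}(\mathbf P)=\{\theta\,\hat\Phi(\lambda)\lambda\mid\lambda\in[0,1]^m\setminus\{0\},\ \theta\in[0,1]\} \tag{2}$$
*with an explicit function $0\le\hat\Phi\le\Phi$. The lower bounds in (i)–(iv) hold already for distributions on finite state spaces.*

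The proof is in Sections A.2 and A.3. The algorithm for (i) rests on three observations.

First, in logarithmic coordinates $\Phi$ is the distribution function of a measure. The mass of a box therefore costs at most $2^m$ evaluations. Translating a box along the diagonal multiplies its mass by a known factor, so one measurement serves a whole line of boxes.

Second, up to a small error, the value of $\Phi$ is its value at a point of a coarse grid plus a weighted sum of masses of thin dyadic boxes. Only the heavy boxes matter, and a search of bounded depth finds them.

Third, the range of relevant slopes grows as $\varepsilon\to0$, and treating all of them equally would cost logarithmic factors. At an extreme slope, however, some coordinate is small, and Hausdorff distance tolerates a relatively large change in it. This change absorbs the error whenever there is mass a little further along that coordinate. Few regions have substantial mass and lack this protection.

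### 3.4 Connection to total variation distance

At the all-ones slope $\mathbf 1$, the value $\Phi(\mathbf 1)$ is the Doeblin coefficient of $\mathbf P$. For $m=2$ it equals one minus the total variation distance. An evaluation of $\Phi$ is a weighted version of this quantity, so Theorem 2 counts how many such scalar comparisons determine the full trade-off.

## 4 Application to Generative Models

The number of slopes is the relevant cost when each evaluation is expensive, for example when it requires an integration or a weighted classification problem as in [16].

**One model and a reference.** Every fixed grid of $N$ slopes, including the equiangular grid of [14], has worst-case error $\Omega(1/N)$, whatever interpolation is used. Four adaptive rounds achieve $O(1/N^2)$, which is optimal. The limiting slopes in (1) matter here. For $Q=(1,0)$ and $P=(\delta,1-\delta)$, the pair $(1,\delta)$ is attainable, yet the points computed on any fixed finite grid in $(0,\infty)$ tend to the origin as $\delta\to0$.

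**Several models and a reference.** The table lists the exponent of $1/\varepsilon$ in the number of evaluations.

| $m$ | one round | two rounds | $m+2$ or more rounds |
|---|---|---|---|
| 2 | 1 | 1/2 | 1/2 |
| 3 | 2 | 4/5 | 2/3 |
| 4 | 3 | 1 | 3/4 |
| 9 | 8 | 8/5 | 8/9 |

Two rounds are suboptimal for every $m\ge3$. More generally, (iv) shows that the optimal rate requires $R^R\ge m$, so the number of rounds must grow with the number of models.

## 5 Conclusion

We have given a finite form of the PRD theorem with an optimal number of slopes, for any number of distributions on any space. The result assumes exact evaluations and does not address sampling error, and we have not optimized the dependence of the constants on $m$. For $m\ge3$ and $3\le R\le m+1$, we have not determined the exact exponent.

## References

[1] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. *VLDB*, 1994.

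[2] A. A. Balkema and S. I. Resnick. Max-infinite divisibility. *J. Appl. Probab.* 14, 1977.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[4] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.

[5] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.

[6] J. Djolonga, M. Lucic, M. Cuturi, O. Bachem, O. Bousquet and S. Gelly. Precision-recall curves using information divergence frontiers. *AISTATS*, 2020.

[7] L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi and Z. Harchaoui. Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.

[8] A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475.

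[9] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[10] I. Molchanov. Convex geometry of max-stable distributions. *Extremes* 11, 2008.

[11] E. Novak. On the power of adaption. *J. Complexity* 12, 1996.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[13] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[14] M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet and S. Gelly. Assessing generative models via precision and recall. *NeurIPS*, 2018.

[15] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[16] L. Simon, R. Webster and J. Rabin. Revisiting precision and recall definition for generative model evaluation. *ICML*, 2019.

[17] R. Siry, R. Webster, L. Simon and J. Rabin. On the theoretical equivalence of several trade-off curves assessing statistical proximity. arXiv:2006.11809.

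[18] B. Sykes, L. Simon, J. Rabin and J. Fadili. A new perspective on precision and recall for generative models. arXiv:2511.02414.

## A Proofs

We begin with four auxiliary results. Fix a nonempty $I\subseteq\{1,\dots,m\}$ and put $n=|I|-1$. Slopes indexed by $I$ are extended by zeros, and $\mathbf e_i$ is the $i$-th unit vector. For $t\in\mathbb R^I$ let
$$G(t)=\Phi\big((e^{-t_i})_{i\in I}\big)=\int_S\min_{i\in I}e^{t_i}p_i\,d\bar P .$$

**Lemma 1.** *There is a Borel measure $\Lambda$ on $\mathbb R^I$ such that*
$$\Lambda\{y\le t\}=G(t),\qquad\Lambda(B+c\mathbf 1)=e^c\Lambda(B),\qquad\Lambda\{y_i\le c\}=e^cP_i(S).$$

*Proof.* Let $\Lambda$ be the image of $e^u\,du\otimes\bar P|_S$ under $(u,\omega)\mapsto(u-\log p_i(\omega))_{i\in I}$. Integrating over $u$ gives the first and third identities. Translating $u$ gives the second. ∎

A *box* is a product of intervals $(c,c']$ with $-\infty\le c<c'<\infty$. By inclusion–exclusion, we can *measure* a box, that is, compute its mass, with at most $2^m$ evaluations.

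A *grid* is a partition of a box into product cells, obtained by dividing each of at most $d$ sides into a number of intervals that is a power of two. Given a threshold $\xi>0$, a box is *heavy* if its mass is at least $\xi$.

**Lemma 2.** *Suppose that a grid has $A$ cells and is known to have total mass at most $b\xi$. Then the integers $\lfloor\Lambda(B)/\xi\rfloor$, for all cells $B$, can be determined*

*(a) in $m+1$ rounds with $O(A^\vartheta b^{1-\vartheta})$ evaluations, for every $\vartheta\in[\frac1{m+1},\frac34]$. The vector of these integers has $2^{O(A^\vartheta b^{1-\vartheta})}$ possible values.*

*If $b\ge1$, each side has at most $K\ge2$ intervals, and $X=Kb$, they can also be determined*

*(b) in two rounds with $O(X^{d/(\chi_m-1)})$ evaluations;*

*(c) in $R$ rounds with $O(X^{2+\kappa})$ evaluations, where $\kappa=\max(1,2d^{1/R}/R)$.*

*Proof.* It suffices to measure every heavy cell, since all other integers are zero. Any partition of the underlying box has at most $b$ heavy members.

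*(a)* If $b<1$ there is nothing to do, and if $b\ge A$ we measure all cells. Otherwise put $R=m+1$. Halving the number of intervals in one coordinate at a time gives nested grids with $A,A/2,\dots,1$ cells. In round $r$ use the coarsest one with at least $b(A/b)^{r/R}$ cells.

Measure all of its cells in the first round. In each later round, measure only the cells inside heavy cells of the previous round. Each round measures at most $2b(A/b)^{1/R}\le2A^\vartheta b^{1-\vartheta}$ boxes, and the last round reaches all heavy cells.

The integers are nonnegative and sum to at most $b'=\lfloor b\rfloor$, so there are at most $\binom{A+b'}{A}$ outcomes. For $b'\ge1$, the inequality $\log(1+x)\le x^u/u$, valid for $0<u\le1$, gives
$$\log\binom{A+b'}{A}\le A\log\Big(1+\frac{b'}A\Big)+b'\log\Big(1+\frac A{b'}\Big)\le\frac{A^\vartheta b^{1-\vartheta}}{\vartheta(1-\vartheta)} .$$

In (b) and (c), we regard the grid as having exactly $d$ coordinates, adding coordinates with a single interval if necessary.

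*(b)* Put $E=(\chi_m-1)/d$ and $N=X^{1/E}$. Write $b=N^u$, so that $K=N^{E-u}$. Since $E\le m/d$, the case $u>1$ gives $K^d\le N$, and we measure all cells.

Otherwise choose $j\in\{1,\dots,d\}$ with $(j-1)/d\le u\le j/d$. In each coordinate, merge consecutive intervals into at most $N^{1/j}$ groups of size at most $1+2KN^{-1/j}$. In the first round, measure every box obtained by prescribing groups in $j$ coordinates and leaving the other coordinates unrestricted within the grid. There are $O(N)$ such boxes.

Call a product of $d$ groups a candidate if all the first-round boxes that contain it are heavy. Every heavy cell lies in a candidate. Shearer's inequality [4] says that a subset of a $d$-fold product has at most $b^{d/j}$ elements if each of its projections to $j$ coordinates has at most $b$ elements. In the second round we measure all cells in candidates. Their number is at most
$$b^{d/j}(1+2KN^{-1/j})^d\lesssim N^{ud/j}+N^{ud/j+d(E-u-1/j)} .$$
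The first exponent is at most $1$. Using $dE\le j+m/j-1$ and $ud\ge j-1$, the second is at most
$$j+\frac mj-1-\frac dj-\frac{(j-1)^2}j=1 .$$

*(c)* Put $N=X^\kappa$. A *cylinder* is a box obtained by fixing intervals of the grid in some coordinates and leaving the others free. An *extension* of a cylinder fixes further coordinates. There are at most $2^db$ heavy cylinders.

Let $\Delta_1\le d$ be the largest integer with $K^{\Delta_1}\le N$. In the first round, measure all cylinders with at most $\Delta_1$ fixed coordinates. In each later round, do the following for every pair $C,C'$ of measured heavy cylinders and every $\Delta\in\{1,\dots,d\}$:

1. For each coordinate free in $C$, list the $\lfloor N^{1/\Delta}\rfloor$ intervals that give the heaviest measured extensions of $C$ in that single coordinate, or all of them if there are fewer.
2. Measure all extensions of $C'$ by at most $\Delta$ listed intervals.

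Each round measures $O(b^2N)=O(X^{2+\kappa})$ boxes.

To see that a heavy cell $B$ is found, define cylinders $C_0\supseteq\dots\supseteq C_d=B$. Here $C_0$ is the whole box, and $C_l$ is a lightest extension of $C_{l-1}$ in one coordinate that contains $B$. The ratios $g_l=\Lambda(C_{l-1})/\Lambda(C_l)\ge1$ satisfy $K\prod_lg_l\le X$.

Put $l_0=0$ and $l_r=\Delta_1+\dots+\Delta_r$. As long as $l_r<d$, let $g$ be the least $g_l$ with $l_{r-1}<l\le l_r$, and let $\Delta_{r+1}\le d$ be the largest integer with $g^{\Delta_{r+1}}\le N$. All $\Delta_r$ are positive because $X\le N$.

We claim that after round $r$, for each $l<\min(l_r,d)$, all one-coordinate extensions of $C_l$ containing $B$ have been measured. This is clear for $r=1$. For the next round take $C=C_{l-1}$, where $l$ attains $g$, and take $C'=C_{l_r}$ and $\Delta=\Delta_{r+1}$. Every one-coordinate extension of $C$ containing $B$ has been measured and has mass at least $\Lambda(C)/g$. In each coordinate, at most $g\le N^{1/\Delta}$ extensions have such a mass. Hence the intervals of $B$ are all listed, and the claim follows.

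Thus $B$ is found unless $l_R<d$. In that case every $\Delta_r$ is less than $d$. Maximality then gives $K>N^{1/(2\Delta_1)}$, and $g_l>N^{1/(2\Delta_{r+1})}$ for $l_{r-1}<l\le l_r$ and $r<R$. With $\Delta_0=1$, the inequality of arithmetic and geometric means yields
$$\frac1\kappa=\log_NX>\frac12\sum_{r=0}^{R-1}\frac{\Delta_r}{\Delta_{r+1}}\ge\frac R2\Delta_R^{-1/R}\ge\frac R2d^{-1/R},$$
which contradicts the choice of $\kappa$. ∎

For the next two lemmas, let $n\ge1$ and $h\in(0,1]$, and let $z\in\mathbb R^I$ satisfy $G(z)\le1$. Put
$$w(z)=\Lambda\big(z+(-h,2h]^I\big),\qquad\delta_\ell=h2^{-\ell}.$$
For $\ell\ge1$, $i\in I$, $J\subseteq I\setminus\{i\}$ and $k\in\{0,\dots,\ell\}^J$, let $\mathcal B(\ell,i,J,k)$ be the grid of all boxes $z+\prod_{j\in I}B_j$ in which

- $B_i=(0,\delta_\ell]$;
- for $j\in J$, $B_j$ is a dyadic subinterval of $(-h,h]$ of length $2^{k_j}\delta_\ell$;
- for all other $j$, $B_j=(-\infty,-h]$.

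This grid has $2^{(\ell+1)|J|-|k|}$ cells, where $|k|=\sum_jk_j$.

**Lemma 3.** *Each grid $\mathcal B(\ell,i,J,k)$ has total mass at most $e^22^{-\ell}$, and at most $w(z)2^{-\ell}$ if $|J|=n$. For every $L\ge1$ and $t\in z+[0,h)^I$,*
$$0\le G(t)-G(z)-\sum_Bc_B\Lambda(B)\le2e\,2^{-L}. \tag{3}$$
*The sum contains at most one cell from each grid with $\ell\le L$. The cells and the coefficients $c_B\in[1,e]$ do not depend on $\mathbf P$.*

*Proof.* Translate the union of the cells by $v\delta_\ell\mathbf 1$ for $v=0,\dots,2^\ell-1$. The translates are disjoint, and none has smaller mass than the original. They lie in $z+(-\infty,2h]^I$, which has mass $e^{2h}G(z)\le e^2$. If $|J|=n$, they lie in $z+(-h,2h]^I$. This proves the mass bounds.

Let $x^\ell$ be $t-z$ rounded down to $\delta_\ell\mathbb Z^I$, so that $x^0=0$. Pass from $x^{\ell-1}$ to $x^\ell$ one coordinate at a time. Each coordinate rises by $0$ or $\delta=\delta_\ell$. By Lemma 1, a step from $u$ to $u+\delta\mathbf e_i$ increases $G(z+\cdot)$ by
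$$e^{u_i}\,\Lambda\Big(z+\Big((0,\delta]\times\prod_{j\ne i}(-\infty,u_j-u_i]\Big)\Big).$$

Here $u_j-u_i\in\delta\mathbb Z\cap(-h,h)$. The binary expansion of $(u_j-u_i+h)/\delta$ splits $(-\infty,u_j-u_i]$ into $(-\infty,-h]$ and dyadic subintervals of $(-h,h]$ with distinct lengths between $\delta$ and $h$. Expanding the product gives at most one cell from each grid $\mathcal B(\ell,i,J,k)$.

Summing all steps gives $G(z+x^L)-G(z)$. The remainder $G(t)-G(z+x^L)$ lies between $0$ and $(e^{\delta_L}-1)G(z+x^L)\le2e\,2^{-L}$. ∎

**Lemma 4.** *Let $\eta\in(0,1/2]$ and a bound $W\ge w(z)$ be given, and put*
$$\Gamma=(W/\eta)^{n/(n+1)}+\eta^{-(n-1)/n}+\log^2(1/\eta).$$
*In $m+1$ rounds and with $O(\Gamma)$ evaluations, one can compute a function $\hat G\ge0$ with $0\le G-\hat G\le C_1\eta$ on $z+[0,h)^I$, where $C_1$ depends only on $m$. For fixed $z,h,W,\eta$, there are $2^{O(\Gamma)}$ possible functions $\hat G$.*

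*Proof.* Take $L=\lceil\log_2(1/\eta)\rceil$. Consider a grid $\mathcal B(\ell,i,J,k)$ with $\ell\le L$, and let $q=|J|$. Put $Y=1+W/\eta$ if $q=n$, and $Y=1+e^2/\eta$ otherwise. Define the threshold $\xi$ of this grid by
$$x=\ell-\frac{\log_2Y}{q+1},\qquad\xi=\frac{\eta}{(1+|x|)^2(1+|k|)^m}.$$
With the cells and coefficients of (3), let
$$\hat G(t)=\eta\lfloor G(z)/\eta\rfloor+\sum_Bc_B\,\xi\lfloor\Lambda(B)/\xi\rfloor ,$$
where each cell uses the threshold of its grid. Since $q\le m-1$, the thresholds of all grids sum to $O(\eta)$. This proves the error bound.

The $O(L)$ grids with $q=0$ have one cell each. Together they require $O(L)$ evaluations and have $2^{O(L^2)}$ outcomes. For $q\ge1$, Lemma 3 allows us to apply Lemma 2(a) with
$$A=2^q\,Y^{q/(q+1)}2^{qx-|k|},\qquad b=Y^{q/(q+1)}2^{-x}(1+|x|)^2(1+|k|)^m .$$
Then
$$A^\vartheta b^{1-\vartheta}\lesssim Y^{q/(q+1)}\,2^{(\vartheta(q+1)-1)x-\vartheta|k|}\,(1+|x|)^2(1+|k|)^m .$$
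Take $\vartheta=1/(m+1)$ if $x\ge0$, and $\vartheta=3/4$ if $x<0$. In both cases the power of two is at most $2^{-(|x|+|k|)/(m+1)}$. The sum over $\ell$ and $k$ is therefore $O(Y^{q/(q+1)})=O(\Gamma)$. There are $O(1)$ choices of $i$ and $J$, so this bounds both the number of evaluations and the logarithm of the number of outcomes. ∎

### A.1 Proof of Theorem 1

A vector $a\in(0,1]^m$ is attainable exactly when some distribution $\mu$ satisfies $a_i\mu\le P_i$ for all $i$. Indeed, given $\mu$, take $\nu_i=(P_i-a_i\mu)/(1-a_i)$ if $a_i<1$. If $a_i=1$, then $\mu=P_i$ and $\nu_i$ is arbitrary.

Such a $\mu$ has density at most $\min_ip_i/a_i$, which gives $\Phi(a)\ge1$. Conversely, if $\Phi(a)\ge1$, then $\|a\|\le1$ and the density $\Phi(a)^{-1}\min_ip_i/a_i$ defines a suitable $\mu$. The parametrization follows by homogeneity. ∎

### A.2 Proof of Theorem 2: upper bounds

By Theorem 1 and the limiting property of (1), any set (2) with $0\le\hat\Phi\le\Phi$ lies in the closure of $\operatorname{PRD}(\mathbf P)$. So we only need to approximate each nonzero $x\in\operatorname{PRD}(\mathbf P)$. We set $\hat\Phi=0$ wherever it is not specified, and assume that $\varepsilon$ is small in terms of $m$. Accuracy $O(\varepsilon)$ suffices, by rescaling $\varepsilon$.

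*(ii) Fixed grids.* Evaluate $\hat\Phi=\Phi$ at the $O(\varepsilon^{-d})$ slopes of norm one whose coordinates are multiples of $1/\lceil1/\varepsilon\rceil$. Round $x/\|x\|$ down to such a slope $\lambda$. Then $\Phi(\lambda)\ge\|x\|$, so $\|x\|\lambda$ belongs to (2). It is within $\varepsilon$ of $x$.

*A sufficient condition.* For the other parts we construct $\hat\Phi$ such that, for a constant $C$,
$$\hat\Phi(a)\ge\Phi(a+C\varepsilon\mathbf 1_I)-C\varepsilon/\|a\|\qquad\text{for all nonempty }I\text{ and }a\in[\varepsilon,1]^I. \tag{4}$$
To see that this suffices, let $I=\{i\mid x_i\ge(C+1)\varepsilon\}$. If $I$ is empty, approximate $x$ by the origin. Otherwise put $a_i=x_i-C\varepsilon$ on $I$. By monotonicity, (4) gives $\hat\Phi(a)\ge1-C\varepsilon/\|a\|$. Hence $\max(0,1-C\varepsilon/\|a\|)\,a$ belongs to (2), and it is within $(2C+1)\varepsilon$ of $x$.

For $I=\{i\}$, one evaluation gives $P_i(S)$, and we put $\hat\Phi(a)=\varepsilon\lfloor P_i(S)/\varepsilon\rfloor/a_i$. For larger $I$, we associate with $a$ the vector $t$ given by
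$$t_i=\log(\|a\|/a_i)\in[0,\log(1/\varepsilon)],\qquad\text{so that}\qquad\Phi(a)=G(t)/\|a\| .$$
We will define $\hat\Phi(a)=\hat G(t)/\|a\|$ for a nonnegative lower estimate $\hat G$ of $G$.

*(iii) and (iv) Few rounds.* Take $h=1$, $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\xi=\varepsilon/L^m$. Consider every $I$ and every integer vector $z\in[0,\log(1/\varepsilon)]^I$ with a zero coordinate. Such a vector has $G(z)\le1$. Evaluate $G(z)$, and apply Lemma 2(b) or 2(c) to each of its $O(L^m)$ grids with $\ell\le L$. Run all searches in parallel.

We can take $K=2^{\ell+1}$ and $b=e^22^{-\ell}/\xi\ge1$, so that $X=2e^2L^m/\varepsilon$. Replacing each $\Lambda(B)$ in (3) by $\xi\lfloor\Lambda(B)/\xi\rfloor$ gives a lower estimate of $G(t)$ with error $O(\varepsilon)$. This proves (4).

There are $\operatorname{polylog}$ grids in total, which gives (iii). For (iv), the logarithms are absorbed because $2+\kappa<3+2d^{1/R}/R$.

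*(i) Optimal rate.* Run the following procedure in parallel for every $I$ with $n=|I|-1\ge1$, every ordered pair of distinct $r,s\in I$, and every $T\in\{1,2,4,\dots\}$ with $T\le2\log(1/\varepsilon)$. Put
$$K=T^{2n+1},\qquad h=1/K,\qquad M=(TK)^n,\qquad\tau=(MT)^{-2}.$$
Let $Z$ consist of the $M$ points $z\in h\mathbb Z^I\cap[0,T)^I$ with $z_r=0$. They satisfy $G(z)\le1$.

In the first round, compute the integers $\lfloor w(z+jh\mathbf e_s)/\tau\rfloor$ for $z\in Z$ and $0\le j\le K$. Call $z$

- *shielded* if $w(z+jh\mathbf e_s)\ge\tau$ for some $4\le j\le K$;
- *light* if it is not shielded and $w(z)<\tau$;
- *exposed* otherwise.

In the next $m+1$ rounds, apply Lemma 4 at each $z\in Z$ with $W(z)=\tau(1+\lfloor w(z)/\tau\rfloor)$. Use $\eta=\varepsilon/\tau$ if $z$ is shielded and $\eta=\varepsilon$ otherwise. Since $1/\tau$ is a fixed power of $T$, we have $\eta\le1/2$ for small $\varepsilon$.

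*Number of evaluations.* Put $\gamma=n/(n+1)$, so that $1/2\le\gamma\le1-1/m$. The first round and the last two terms of $\Gamma$ contribute $\varepsilon^{-(n-1)/n}\operatorname{polylog}=O(\varepsilon^{-\gamma})$, even after summing over $T$. It remains to sum $(W(z)/\eta)^\gamma$.

The boxes that define $w(z)$ for $z\in Z$ cover each point at most $3^n$ times. They lie in $\{-h<y_r\le2h\}$, which has mass $O(h)$ by Lemma 1. Since $M\tau\le h$, we obtain $\sum_{z\in Z}W(z)\lesssim h$.

Shielded and light points satisfy $W(z)/\eta\lesssim\tau/\varepsilon$. Up to a constant, they contribute at most $M\tau^{1/2}\varepsilon^{-\gamma}=\varepsilon^{-\gamma}/T$.

Among $K$ consecutive points of $Z$ on a line in direction $\mathbf e_s$, at most four are exposed, since otherwise the last exposed point would shield the first. So there are at most $4M/K=4T^nK^{n-1}$ exposed points. Hölder's inequality gives
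$$\sum_{z\text{ exposed}}\Big(\frac{W(z)}\varepsilon\Big)^\gamma\lesssim(T^nK^{n-1})^{\frac1{n+1}}\Big(\frac h\varepsilon\Big)^{\frac n{n+1}}=\Big(\frac{T^n}K\Big)^{\frac1{n+1}}\varepsilon^{-\gamma}=\frac{\varepsilon^{-\gamma}}T .$$
Summing over the powers of two $T$ and the $O(1)$ choices of $I,r,s$ gives $O(\varepsilon^{-(1-1/m)})$ evaluations.

*Accuracy.* Given $a\in[\varepsilon,1]^I$, choose by a fixed rule distinct indices $r$ and $s$ of a largest and a smallest coordinate. Then $t_r=0$ and $t_s=\|t\|$. Let $T\ge1$ be the least power of two exceeding $t_s$, so that $T\le\max(1,2t_s)$. Round $t$ down to $z\in Z$ and use the function $\hat G$ computed there. If $z$ is not shielded, then $G(t)-\hat G(t)\le C_1\varepsilon$, and (4) holds.

Suppose that $z$ is shielded, so that the cube $z+jh\mathbf e_s+(-h,2h]^I$ has mass at least $\tau$ for some $4\le j\le K$. Put $\zeta=4e^4C_1\varepsilon/\tau^2$, which is at most $h$ for small $\varepsilon$. Cover the $s$-th side of the cube by at most $4/\zeta$ consecutive intervals $(c,c+\zeta]$, starting at its left endpoint. One of the resulting slices of the cube has mass at least $\tau\zeta/4$.

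Translate this slice by $-v\mathbf 1$, where $v=c+\zeta-t_s$. We have
$$2h\le(j-2)h\le v\le(j+3)h\le4 .$$
In the translated slice, $y_s\in(t_s-\zeta,t_s]$, and $y_i\le z_i+2h-v\le t_i$ for $i\ne s$. Lemma 1 therefore gives
$$G(t)-G(t-\zeta\mathbf e_s)\ge e^{-4}\tau\zeta/4=C_1\varepsilon/\tau\ge G(t)-\hat G(t).$$

Thus $\hat\Phi(a)\ge\Phi(a')$, where $a'$ is obtained from $a$ by multiplying $a_s$ by $e^\zeta$. Since $\tau^{-2}$ is a fixed power of $T\le\max(1,2t_s)$,
$$a'_s-a_s\le2\zeta e^{-t_s}\lesssim\varepsilon\,\tau^{-2}e^{-t_s}\lesssim\varepsilon .$$
This proves (4).

*(v) Storage.* In the algorithm for (i), the integers from the first round and from the singletons $I$ have $2^{\operatorname{polylog}}$ possible values. They determine all parameters passed to Lemma 4. Given these parameters, Lemma 4 and the sum just estimated leave $2^{O(\varepsilon^{-(1-1/m)})}$ possibilities for $\hat\Phi$. ∎

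### A.3 Proof of Theorem 2: lower bounds

We use two further lemmas.

**Lemma 5.** *If the PRD sets of $\mathbf P$ and $\mathbf P'$ have Hausdorff distance $H$, then $|\Phi(\lambda)-\Phi'(\lambda)|\le eH$ for all $\lambda\in[1/e,1]^m$.*

*Proof.* Let $H'>H$. There is $a\in\operatorname{PRD}(\mathbf P')$ with $a\ge\Phi(\lambda)\lambda-H'\mathbf 1\ge(\Phi(\lambda)-eH')\lambda$. If $\Phi(\lambda)>eH'$, then $1\le\Phi'(a)\le\Phi'(\lambda)/(\Phi(\lambda)-eH')$. So in every case $\Phi'(\lambda)\ge\Phi(\lambda)-eH'$. Let $H'\downarrow H$ and use symmetry. ∎

To a distribution $\sigma$ on $[0,1]^d$ we associate the following tuple. Let $P_m=\sigma$. For $i\le d$, let $P_i$ equal $e^{-y_i}\sigma$ on the cube, and place its remaining mass at one extra point. With the convention $y_m=0$, the function (1) of this tuple is
$$\Phi_\sigma(\lambda)=\int f_\lambda\,d\sigma,\qquad f_\lambda(y)=\min_{i:\,\lambda_i>0}e^{-y_i}/\lambda_i .$$

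Put $\lambda(t)=(e^{-t_1},\dots,e^{-t_d},1)$. A slope *hits* a cube $V$ if it is a multiple of $\lambda(t)$ for some $t$ in the interior of $V$. All cubes are axis-parallel, and $U_V$ is the uniform distribution on $V$.

**Lemma 6.** *There is $c_0>0$, depending only on $m$, with the following property. Let $V\subseteq[0,1]^d$ be a cube with side $\delta$ and center $t_V$, and let $\sigma\ge wU_V$ with $w>0$. Then $\sigma$ can be changed inside $V$ to a distribution $\sigma'$ such that $\Phi_{\sigma'}=\Phi_\sigma$ at every slope that does not hit $V$, while*
$$\Phi_{\sigma'}(\lambda(t_V))-\Phi_\sigma(\lambda(t_V))=c_0w\delta .$$

*Proof.* Let $D=\partial_1\cdots\partial_d\,(1-\sum_i\partial_i)$, and note that
$$f_{\lambda(t)}(y)=\int_0^\infty e^{-u}\,\mathbb 1\{y\le t+u\mathbf 1\}\,du .$$
For every smooth, compactly supported $\psi$ on $\mathbb R^d$, we have $\int D\psi=0$ and
$$\int f_{\lambda(t)}\,D\psi\,dy=\int_0^\infty e^{-u}\Big(\psi-\sum_i\partial_i\psi\Big)(t+u\mathbf 1)\,du=\psi(t). \tag{5}$$
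The last step holds because the integrand is $-\frac d{du}\big[e^{-u}\psi(t+u\mathbf 1)\big]$.

Rescale a fixed bump function to obtain $\psi$ with support in the interior of $V$ and $\psi(t_V)=1$. Since $D$ has order $m$, we have $c_0|D\psi|\le\delta^{-m}$ for a suitable $c_0$. The density of $wU_V$ is $w\delta^{-d}$, so $\sigma'=\sigma+c_0w\delta\,D\psi\,dy$ is a distribution.

Equation (5) and homogeneity prove the claim for positive slopes. If a slope has zero coordinates, the positive slopes that approximate it eventually do not hit $V$. Its value is therefore unchanged. ∎

Fix an algorithm with accuracy $\varepsilon$ and at most $N\ge1$ evaluations. If no slope that it evaluates on input $\sigma$ hits $V$, it returns the same set on $\sigma$ and $\sigma'$. Lemmas 5 and 6 then give
$$c_0w\delta\le2e\varepsilon . \tag{6}$$

This remains true if the algorithm is only required to work on finite state spaces. Indeed, the functions $f_\lambda$ are continuous on a compact cube. By Carathéodory's theorem, we can replace $\sigma$ and $\sigma'$ by finitely supported distributions with the same values at the evaluated slopes and at $\lambda(t_V)$.

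*(i) Optimal rate.* Let $\sigma$ be uniform, and divide $[0,1]^d$ into $K^d$ equal cubes, where $K=\lfloor N^{1/d}\rfloor+1$. One of them is not hit. Applying (6) with $w=K^{-d}$ and $\delta=1/K$ gives $\varepsilon\gtrsim N^{-m/d}$.

*(v) Storage.* For an arbitrary $K$, start from the uniform distribution and apply the perturbation of Lemma 6 in any subset of the $K^d$ cubes. By Lemma 5, the resulting $2^{K^d}$ PRD sets are pairwise at distance at least $c_0K^{-m}/e$. Choose $K\asymp\varepsilon^{-1/m}$ so that this exceeds $2\varepsilon$. Then $B(\varepsilon)\ge K^d$.

*A bound for $R$ rounds.* Call an index $i\in\{1,\dots,m\}$ *active* for $\lambda$ on a cube if it attains the minimum in $f_\lambda$ somewhere on that cube. If $\lambda$ hits the cube, all $m$ indices are active.

Divide any cube into $K^d$ equal subcubes, and let $1\le j\le d$. If $i$ and $i'$ are both active on a subcube, then $y_i-y_{i'}$ takes the value $\log(\lambda_{i'}/\lambda_i)$ on it, by the intermediate value theorem. Suppose that $j+1$ specified indices are active, and choose one of them as a base, taking $m$ if it is among them. Once the base coordinate of the subcube is fixed, each of the other $j$ coordinates has at most three possible positions. Hence a given slope has more than $j$ active indices on only $O(K^{d-j})$ subcubes.

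By Markov's inequality, there is a constant $C_2$ with the following property. For any list of at most $N$ slopes, at least half of the subcubes are *$j$-good*, meaning that at most $C_2NK^{-j}$ of the slopes have more than $j$ active indices on the subcube.

Choose positive integers $K_1,\dots,K_{R-1}$ and $j_1,\dots,j_{R-1}\le d$. Put $j_R=d$ and $K_R=\lfloor(C_2N)^{1/d}\rfloor+1$. We claim that
$$\varepsilon\gtrsim\prod_{r=1}^RK_r^{-1}\ \prod_{r=1}^{R-1}\big(NK_r^{-j_r}+K_{r+1}^{\,j_r-1}\big)^{-1}. \tag{7}$$

We construct nested cubes $V_r$, starting from $V_0=[0,1]^d$, and distributions $\sigma_r\ge w_rU_{V_r}$. The cube $V_r$ will be one of the $K_r^d$ subcubes of $V_{r-1}$. It will be $j_r$-good for the slopes evaluated in the first $r$ rounds on input $\sigma_r$. The first-round slopes do not depend on the input, so we choose a good $V_1$ and set $\sigma_1=U_{V_1}$ and $w_1=1$.

Given $\sigma_r$ with $r<R$, divide $V_r$ into $K_{r+1}^d$ subcubes $V$. Consider the vectors $(\int f_\lambda\,dU_V)_V$ for the slopes of the first $r$ rounds, together with the all-ones vector. Their span has dimension
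$$n_r\lesssim NK_r^{-j_r}+K_{r+1}^{\,j_r-1}.$$
The first term counts the slopes with more than $j_r$ active indices on $V_r$. For any other slope, let $I$ be its set of active indices and fix $i\in I$. On $V_r$, the minimum in $f_\lambda$ can be restricted to $I$. If $V$ has lower corner $y$, then $\int f_\lambda\,dU_V$ is $e^{-y_i}$ times a function of the differences $(y_{i'}-y_i)_{i'\in I}$. These differences take at most $(2K_{r+1})^{j_r-1}$ values. Summing over the $O(1)$ sets $I$ gives the second term.

Now replace the component $w_rU_{V_r}$ of $\sigma_r$ by $w_r\sum_V\pi_VU_V$. The probability vectors $\pi$ that preserve all answers of the first $r$ rounds form a polytope. It contains the uniform vector, and each of its vertices has at most $n_r$ nonzero entries. All of its points lead to the same slopes in round $r+1$.

The uniform vector gives mass at least $1/2$ to the subcubes that are $j_{r+1}$-good for the first $r+1$ rounds. Hence some vertex does so too. That vertex gives mass at least $1/(2n_r)$ to a single good subcube $V_{r+1}$. We use it to define $\sigma_{r+1}$, with $w_{r+1}=w_r/(2n_r)$.

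At the end, $C_2NK_R^{-d}<1$, so no slope evaluated on input $\sigma_R$ hits $V_R$. Inequality (6) now gives (7).

*(ii) Fixed grids.* For $R=1$, (7) reads $\varepsilon\gtrsim N^{-1/d}$.

*(iii) Two rounds.* Let $j_1=j$ attain $\chi_m$, and take $K_1=\lceil N^{(m-j)/(dj)}\rceil$. Both $NK_1^{-j}$ and $K_2^{j-1}$ are $O(N^{(j-1)/d})$. Thus (7) gives $\varepsilon\gtrsim N^{-E}$ with
$$E=\frac{m-j}{dj}+\frac1d+\frac{j-1}d=\frac{\chi_m-1}d .$$

*(iv) Trade-off.* Put $k=\lfloor d^{1/R}\rfloor$. For $r<R$, take $j_r=k^r$ and $K_r=\lceil N^{1/j_r}\rceil$. Then $NK_r^{-j_r}\le1$, $j_1=k$ and $j_{r+1}\ge kj_r$. Hence (7) gives
$$\varepsilon\gtrsim K_1^{-1}\prod_{r=1}^{R-1}K_{r+1}^{-j_r}\gtrsim N^{-R/k},$$
which is the stated bound. ∎
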